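# Payoff and Revenue Inequivalence under a Time-Varying Number of Bidders: Arbitrary Value Distributions and Tight Loss Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number of bidders changes over time, first-price bidders have to keep learning, whereas second-price bidders can stay truthful. Fujimoto, Ariu, and Abe showed that this lowers the long-run first-price payoff when the quantile function of values is a positive combination of powers. We prove, in the same model, that first-price bidders never come out ahead, for any continuous value distribution with a finite mean. For a bounded number of bidders, their loss is comparable to the local variation of that number, which gives a necessary and sufficient condition for payoff equivalence. The seller gains under increasing densities and loses under decreasing ones, and only uniform distributions always preserve revenue equivalence. We also determine all attainable long-run outcomes. This yields tight bounds on the losses of bidders and seller, and shows that first-price revenue never exceeds 1.478 times second-price revenue in the long run.

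## KEYWORDS

First-Price Auction, Revenue Equivalence, Gradient Dynamics, Time-Varying Game

## 1 INTRODUCTION

A seller who repeatedly auctions an item, such as an advertising slot, must choose a payment rule. The winner pays its own bid under the first-price rule and the best losing bid under the second-price rule. With symmetric, independent, and private values, both rules give the same equilibrium payoff and revenue [12–14].

### 1.1 Time-Varying Environment

The first-price equilibrium depends on the number of bidders. Revenue equivalence survives uncertainty about this number if risk-neutral bidders know its distribution and play the corresponding equilibrium [8, 11]. It can fail when they have to learn the number while it moves.

The closest work to ours, by Fujimoto, Ariu, and Abe [6], models this learning by gradient ascent on an estimated number of rivals. Its theorems concern distributions with $F^{-1}(u)=\sum_k a_ku^k$. When all $a_k>0$, it finds a payoff loss, together with a revenue gain if all $k<1$ and a revenue loss if all $k>1$. General beta distributions are treated by simulation. This leaves open whether the payoff loss is universal, which features of a distribution decide the sign for revenue, and how large the gaps can be.

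### 1.2 Dynamical Systems Approach

Recent results on gradient learning in first-price auctions concern a fixed game [1, 3]. A moving value distribution with a fixed number of bidders is studied in [7].

From [6] we take the model and the idea of splitting each gap into a time derivative and a quadratic remainder, including the two derivatives used. We control the remainders by writing the payoff as a Laplace transform in the estimate, which is related to the classical moment structure of expected maxima [9]. To find worst cases, we treat the number of bidders as a control and use occupation measures, a standard tool of long-run average control [2, 4]. A comparison between upward and downward motions of an estimate also appears in [7].

### 1.3 Our Contribution

- **We prove payoff dissipation without any condition on the shape of the distribution** (Thm. 4.2). We also characterize the bounded time series that produce a strict loss (Cor. 4.3).
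- **We relate the revenue gap to the shape of the density** (Thm. 4.4, Cor. 4.5). The uniform distributions are the only ones for which the gap always vanishes (Thm. 4.6).
- **We determine all attainable long-run outcomes** (Thm. 5.1). We obtain the exact worst-case losses of bidders and seller, and a universal bound on the seller's gain (Thms. 5.3 and 5.4). The gain bound is tight when the value distribution may also vary. For a fixed distribution, its best constant remains open.

## 2 PRELIMINARY: STATIC ENVIRONMENT

### 2.1 Setting

There are $n\ge2$ risk-neutral bidders. Their private values are drawn independently from a continuous distribution function $F$ on $[0,\infty)$. Throughout, $F$ has a finite mean, which is necessary for finite payoffs. We write

$$X=\{x:0<F(x)<1\}=(x_0,x_{\rm M}),\qquad s(x)=-\log F(x),\qquad m^*=n-1.$$

The support may be unbounded or have gaps.

### 2.2 Symmetric Bayesian Nash Equilibrium

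For real $m>0$ and $F(x)>0$, let

$$b(x;m)=x-F(x)^{-m}\int_0^xF(z)^m\,dz.$$

The symmetric first-price equilibrium is $b(\cdot\,;m^*)$. It gives the same expected payoff and revenue as truthful bidding in the second-price auction [10].

## 3 TIME-VARYING NUMBER OF BIDDERS

Now let $n(t)\in\{2,3,\dots\}$ be measurable in $t\ge0$. First-price bidders share an estimate $m(t)>0$ of $m^*(t)=n(t)-1$ and bid $b(\cdot\,;m(t))$. Their error is $\delta=m-m^*$. By Fubini's theorem, one bidder's payoff and the seller's revenue are

$$w_n(m)=\int(x-b(x;m))F^{n-1}\,dF=\int_X\frac{F^m-F^n}{n-m}\,dx,\tag{1}$$

$$R_n(m)=\int_0^\infty(1-F^n)\,dx-n\,w_n(m).\tag{2}$$

Quotients are extended by continuity at $m=n$. The second-price values are $w_n(m^*)$ and $R_n(m^*)$.

### 3.1 Learning of Equilibrium Bidding

Each bidder follows the gradient of its payoff with respect to its own estimate. The resulting equation [6, Eq. (8)] is $\dot m=g_{n(t)}(m)$, where

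$$g_n(m)=\frac{m^*-m}{m}A_n(m),\qquad A_n(m)=\frac{L(m)-w_n(m)}{n-m},\qquad L(m)=-\int_XF^m\log F\,dx.\tag{3}$$

The derivation in [6] uses a density. Eq. (3) does not, and we take it as the definition of the dynamics for every $F$. Solutions are positive and locally absolutely continuous.

### 3.2 Calculation of Payoff and Revenue

The following representation replaces the series expansion of [6] (see Appendix B.1).

**Lemma 3.1 (Laplace representation).** *The function*

$$\rho_n(y)=\int_X\mathbb I[y<s(x)]\,e^{-n(s(x)-y)}\,dx$$

*is positive and integrable on $(0,\infty)$, and*

$$w_n(m)=\int_0^\infty e^{-my}\rho_n(y)\,dy,\qquad A_n(m)=-w_n'(m)=\int_0^\infty ye^{-my}\rho_n(y)\,dy,\tag{4}$$

$$R_n(m)=x_0+n\int_0^\infty(1-e^{-my})\rho_n(y)\,dy.\tag{5}$$

*In particular, $w_n$ is smooth, $A_n>0$, and $w_n''>0$.*

## 4 ANALYSIS OF LONG-RUN BEHAVIOR

The instantaneous gaps are

$$\Delta w_n(m)=w_n(m)-w_n(m^*),\qquad \Delta R_n(m)=R_n(m)-R_n(m^*)=-n\,\Delta w_n(m).$$

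Their averages over $[0,T]$ are denoted by $\Delta\bar w(T)=\bar w^{\rm 1st}(T)-\bar w^{\rm 2nd}(T)$ and $\Delta\bar R(T)=\bar R^{\rm 1st}(T)-\bar R^{\rm 2nd}(T)$. We do not assume that these averages converge.

### 4.1 Assumptions

All results below except Thm. 4.2 use the following assumption.

**Assumption 1 (Bounded number).** *$n(t)$ takes values in a finite set $N$.*

Let $n_-=\min N$, $n_+=\max N$, and $m_\pm=n_\pm-1$. Let $I$ be the smallest interval containing $m(0)$, $m_-$, and $m_+$. On $I\times N$, the ratio $A_n(m)/m$ lies between positive constants $\lambda_-$ and $\lambda_+$, so

$$\dot m=-\lambda(t)\,\delta,\qquad \lambda_-\le\lambda(t)\le\lambda_+.\tag{6}$$

Since each $g_n$ is smooth, there is a unique solution. It stays in $I$, and its distance from $[m_-,m_+]$ decays exponentially.

**Definition 1 (Local variation).** *The local variation of the number of bidders is*

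$$V(T)=\frac1T\int_0^T\!\!\int_0^1\mathbb I[n(t+h)\ne n(t)]\,dh\,dt.$$

**Interpretation:** $V$ is the probability that the number differs at two nearby random times. It has a positive limit for every periodic $n(t)$ that is not almost everywhere constant.

We write $U\asymp V$ if there are $c,C>0$, depending only on $F$, $N$, and $I$, such that

$$cV(T)-C/T\le U(T)\le CV(T)+C/T\qquad\text{for all }T\ge1.$$

The next lemma, proved in Appendix C.1, links the bidders' error to the environment.

**Lemma 4.1 (Tracking error).** $\frac1T\int_0^T\delta^2\,dt\asymp V$.

### 4.2 Long-Run Payoff Inequivalence

The following theorem extends Thm. 4.1 of [6] (see Appendix C.2 for the full proof).

**Theorem 4.2 (Time-average payoff).** *For every $F$, every time series $n(t)$, bounded or not, and every solution $m(t)$,*

$$\Delta\bar w(T)=\frac{m(T)^2-m(0)^2}{2T}-\frac1T\int_0^TD_{n(t)}(m(t))\,dt,$$

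$$D_n(m)=\int_0^\infty(e^{\delta y}-1-\delta y)\,e^{-my}\rho_n(y)\,dy\ \ge0.\tag{7}$$

*The first term tends to zero. Hence $\limsup_{T\to\infty}\Delta\bar w(T)\le0$.*

*Proof Sketch.* The dynamics read $m\dot m=\delta\,w_n'(m)$, which is the tangent approximation to $\Delta w_n(m)$. Convexity of $w_n$ fixes the sign of the remainder. □

**Corollary 4.3 (Payoff dissipation).** *For every $F$, we have $-\Delta\bar w\asymp V$. In particular,*

$$\limsup\Delta\bar w<0\iff\liminf V>0,\qquad\quad \Delta\bar w\to0\iff V\to0.$$

*Proof.* By Eq. (4), $D_n(m)=w_n(m^*)-w_n(m)+\delta w_n'(m)$. By Taylor's theorem, this equals $\delta^2w_n''(\xi)/2$ for some $\xi\in I$. On $I\times N$, $w_n''$ lies between positive constants. Now apply Thm. 4.2 and Lemma 4.1. □

**Remark on the corollary:** Cor. 4.2 of [6] states a strict loss under the hypothesis that $m(t)\neq m^*(t)$ at almost all times. This hypothesis is not quite sufficient. It holds for constant $n$ and $m(0)\ne m^*$, where $\Delta\bar w\to0$. Cor. 4.3 gives the exact condition in terms of $n(t)$ alone.

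### 4.3 Long-Run Revenue Inequivalence

Revenue is governed by one function of one variable. For $z>0$, define

$$K_z(u)=u^{z+1}(-\log u)^3,\qquad Q(z)=\int_XK_z'(F(x))\,dx.$$

Since $|K_z'(u)|\le C(1-u)$ locally uniformly in $z$, the function $Q$ is finite and continuous. Let $(\tau_1,\dots,\tau_4)$ be uniform on the probability simplex, and put

$$\bar Q_n(m)=\mathbb E\,Q\big(\tau_1m^*+(\tau_2+\tau_3)m+\tau_4n\big).$$

The next three results are proved in Appendices C.3–C.5.

**Theorem 4.4 (Time-average revenue).** *For every $F$,*

$$\Delta\bar R(T)=\frac1{6T}\int_0^T\delta(t)^2\,\bar Q_{n(t)}(m(t))\,dt+O(1/T).$$

*If $Q>0$ on $(m_-,n_+)$, then $\Delta\bar R\asymp V$, which we call a* gain. *If $Q<0$ there, then $-\Delta\bar R\asymp V$, which we call a* loss.

*Proof Sketch.* After a time derivative is removed, the gap is a third divided difference of $z\mapsto(z+1)F(x)^z$, integrated over $x$. A divided difference is an average of derivatives. □

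**Corollary 4.5 (Revenue gain and loss).** *Let $F$ have a positive, nonconstant density $f$ on $X$.*

1. *If $f$ is nondecreasing, there is a gain. If $f$ is nonincreasing, there is a loss.*
2. *Let $f$ be continuous, single-peaked, and not monotone. Then there is $z^*\in[0,\infty)$, depending only on $F$, with a gain whenever $n_+\le z^*$ and a loss whenever $n_-\ge z^*+1$.*
3. *If $f$ is single-dipped instead, item 2 holds with gain and loss exchanged.*

**Remark on the corollary:** Item 1 covers the distributions in Cors. 4.4 and 4.5 of [6], whose quantile functions are concave and convex, respectively. Item 2 applies, for example, to log-normal values, under which the seller loses in all sufficiently large markets.

**Theorem 4.6 (Revenue equivalence).** *$\Delta\bar R(T)\to0$ for every bounded time series if and only if $F$ is uniform on an interval.*

*Proof Sketch.* Switching between two consecutive numbers of bidders imposes one moment condition on $F$ for each pair. Together, these conditions force the quantile function to be affine. □

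## 5 SIZE OF THE INEQUIVALENCE

The theorems of this section are proved in Appendices C.6–C.8.

### 5.1 Attainable Outcomes

**Definition 2 (Balanced state).** *A balanced state consists of $m\in[m_-,m_+]$ and a probability vector $\pi$ on $N$, with at most two nonzero entries, such that $\sum_n\pi_ng_n(m)=0$. Its outcome is $\sum_n\pi_n\Phi_n(m)$, where*

$$\Phi_n(m)=\big(w_n(m),\,w_n(m^*),\,R_n(m),\,R_n(m^*)\big).$$

Thus a balanced state is either a single $n$ with $m=n-1$, or a pair with $n_1-1<m<n_2-1$ and $\pi_{n_i}\propto1/|g_{n_i}(m)|$.

**Theorem 5.1 (Attainable outcomes).** *Let $\mathcal C$ be the convex hull of the outcomes of balanced states. For every time series in $N$, all limit points of $(\bar w^{\rm 1st},\bar w^{\rm 2nd},\bar R^{\rm 1st},\bar R^{\rm 2nd})$ lie in $\mathcal C$. Conversely, from any $m(0)$, each point of $\mathcal C$ is the limit for some piecewise constant time series in $N$.*

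*Proof Sketch.* A bounded scalar trajectory has no net flow through any level in the long run. Conversely, fast switching holds the estimate near any chosen level. □

**Corollary 5.2 (Exact revenue ranking).** *$\liminf\Delta\bar R\ge0$ for every time series in $N$ if and only if*

$$\frac{\Delta R_{n_1}(m)}{|g_{n_1}(m)|}+\frac{\Delta R_{n_2}(m)}{|g_{n_2}(m)|}\ge0\tag{8}$$

*for all $n_1<n_2$ in $N$ and $m\in(n_1-1,n_2-1)$. The reverse inequality characterizes $\limsup\Delta\bar R\le0$ for every time series in $N$.*

*Proof.* The left side is a positive multiple of the revenue gap of a two-point balanced state. One-point states have no gap. □

### 5.2 Worst-Case Payoff

For $k>0$, call $F$ *$k$-concave* if $F^k$ is concave on $X$. Call it *$0$-concave* if $\log F$ is concave on $X$.

**Theorem 5.3 (Payoff ratio).** *If $F$ is $k$-concave for some $k\ge0$, then*

$$\liminf_{T\to\infty}\frac{\bar w^{\rm 1st}(T)}{\bar w^{\rm 2nd}(T)}\ge\frac{4(m_-+k)(m_++k)}{(m_-+m_++2k)^2}.$$

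*The bound is best possible for every $k$ and $N$. Without a shape condition, the infimum of the limiting ratio is $0$ whenever $|N|\ge2$, even among beta distributions.*

*Proof Sketch.* Concavity makes $e^{ky}\rho_n(y)$ nonincreasing. This reduces each balanced state to the case $F(x)=x^{1/k}$, where the bound is Kantorovich's inequality. □

**Remark on the theorem:** Every distribution with positive coefficients in the sense of [6] is $0$-concave, because $F^{-1}(e^{-s})=\sum_ka_ke^{-ks}$ is convex and decreasing. For $N=\{2,3\}$, bidders in that class keep at least $8/9$ of their second-price payoff. Outside it, they can lose almost everything.

### 5.3 Worst-Case and Best-Case Revenue

Let $\gamma=0.4776\ldots$ be the positive root of $\gamma^2e^{1+\gamma}=1$.

**Theorem 5.4 (Revenue ratio).** *For every $F$,*

$$\frac1{\big(\sqrt{n_-n_+}-\sqrt{m_-m_+}\big)^2}\le\liminf_{T\to\infty}\frac{\bar R^{\rm 1st}(T)}{\bar R^{\rm 2nd}(T)}\le\limsup_{T\to\infty}\frac{\bar R^{\rm 1st}(T)}{\bar R^{\rm 2nd}(T)}\le1+\gamma.$$

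*The lower bound is best possible for every $N$.*

*Both bounds remain valid if the pair $(n(t),F_t)$ ranges over a finite set and bidders know $F_t$, so that Eqs. (1)–(3) are evaluated at $F_t$. Over all such environments, the constant $1+\gamma$ is best possible.*

*Proof Sketch.* The lower bound combines concavity of $R_n$ with a variance estimate. The upper bound follows from $\Delta R_n(m)\le\gamma R_n(m^*)-m^2\dot m/\gamma$, whose last term averages to zero. □

**Remark on the theorem:** For $N=\{2,3\}$, the seller keeps at least $(2+\sqrt3)/4\approx0.933$ of second-price revenue. With $n_-$ fixed and $n_+\to\infty$, the worst-case ratio tends to zero, while the possible gain stays bounded. Appendix C.8 also gives a fixed distribution with a ratio above $1.14$.

## 6 BETA DISTRIBUTION

Let $f(x)\propto x^{\alpha-1}(1-x)^{\beta-1}$ on $(0,1)$. The simulations in [6] found a payoff loss for all tested parameters. Cor. 4.3 proves it for all $\alpha,\beta>0$ whenever $\liminf V>0$. For revenue, Cor. 4.5 and Thm. 4.6 give the following.

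| Parameters | Long-run revenue |
|---|---|
| $\alpha=\beta=1$ | equivalence |
| $\alpha\ge1\ge\beta$, $\alpha\ne\beta$ | gain for every $N$ |
| $\alpha\le1\le\beta$, $\alpha\ne\beta$ | loss for every $N$ |
| $\alpha,\beta>1$ | gain if $n_+\le z^*$, loss if $n_-\ge z^*+1$ |
| $\alpha,\beta<1$ | loss if $n_+\le z^*$, gain if $n_-\ge z^*+1$ |

The same simulations found gains mainly when $\alpha>\beta$. That pattern depends on the market size: in large markets, the seller loses for every $\beta>1$ and gains for every $\beta<1$.

Both signs can occur for one distribution. Fix $\alpha>1$. Then $Q(3)>0$ at $\beta=1$ by Appendix C.4, and hence also for $\beta$ slightly above $1$. Such a distribution has $z^*>3$, so it gives a gain on $N=\{2,3\}$ and a loss in large markets.

## 7 CONCLUSION

In the learning model of [6], payoff dissipation follows from convexity of the payoff in the estimated number of rivals, and therefore holds for every continuous distribution with a finite mean. The sign of the revenue gap depends on the shape of the density and the size of the market. Balanced states describe all long-run outcomes and give the exact worst-case losses.

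The largest revenue ratio for a fixed distribution remains open; it lies between $1.14$ and $1.478$. Bidders with different estimates, or with unrestricted bidding functions as in [3], are outside our analysis.

# Appendix

## A NOTATION

- $m^*=n-1$ and $\delta=m-m^*$: the true number of rivals and the error. Both depend on $n$, also inside sums over $n$.
- $w_n$, $R_n$, $g_n$: payoff, revenue, and drift of the estimate.
- $A_n=-w_n'$ and $D_n$: payoff sensitivity and dissipation.
- $n_\pm$, $m_\pm$: the extreme numbers of bidders and of rivals.
- $\hat{\mathbb E}$: for a balanced state $(m,\pi)$, expectation over $n$ with weights proportional to $\pi_nA_n(m)$. Balance says exactly that $\hat{\mathbb E}[m^*]=m$.

## B DERIVATIONS

### B.1 Proof of Lemma 3.1

For each $y>0$, the set $\{x\in X:s(x)>y\}$ is a nonempty open interval, so $\rho_n(y)>0$. Tonelli's theorem gives

$$\int_0^\infty\rho_n\,dy=\frac1n\int_X(1-F^n)\,dx\le\int_0^\infty(1-F)\,dx<\infty.\tag{9}$$

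Integrating the identity

$$\frac{e^{-ms}-e^{-ns}}{n-m}=\int_0^se^{-my}e^{-n(s-y)}\,dy$$

over $x$, with $s=s(x)$, gives the formula for $w_n$. A Laplace transform of an integrable function can be differentiated under the integral for $m>0$. Differentiating $(n-m)w_n(m)=\int_X(F^m-F^n)\,dx$ gives $(n-m)w_n'=w_n-L$, that is, $A_n=-w_n'$. Finally, Eqs. (2) and (9) give Eq. (5). □

### B.2 Two-Point Limit

Fix $s>0$ and $u=e^{-s}$. As $\varepsilon\to0$, the beta distribution with parameters $(\varepsilon(1-u),\varepsilon u)$ converges to the law with mass $u$ at $0$ and $1-u$ at $1$. Thus $F(x)\to u$ for every $x\in(0,1)$.

For fixed $n$ and $m$, bounded convergence shows that $w_n$, $A_n$, and $R_n$ tend to the expressions in Eqs. (4) and (5) with

$$x_0=0,\qquad\rho_n(y)=\mathbb I[y<s]\,e^{-n(s-y)}.\tag{10}$$

Equivalently, in the limit,

$$w_n(m)=\frac{u^m-u^n}{n-m},\qquad L(m)=su^m,\qquad R_n(m)=1-u^n-nw_n(m).$$

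The weights of a two-point balanced state converge as well. By Thm. 5.1, any ratio computed for such a state from Eq. (10) is therefore approached by actual time series with beta-distributed values.

## C PROOFS

### C.1 Proof of Lemma 4.1

Let $\|\cdot\|$ be the norm of $L^2[0,T]$. Shifting a bounded function by at most $1$ changes this norm by $O(1)$. Put

$$d_h(t)=n(t+h)-n(t),\qquad W^2=\int_0^1\|d_h\|^2\,dh.$$

Since $n$ is integer-valued, $TV\le W^2\le(n_+-n_-)^2TV$. It therefore suffices to bound each of $W$ and $\|\delta\|$ by a constant multiple of the other plus $O(1)$.

By Eq. (6),

$$d_h(t)=\delta(t)-\delta(t+h)-\int_0^h\lambda(t+r)\delta(t+r)\,dr.$$

Minkowski's inequality gives $W\le(2+\lambda_+)\|\delta\|+O(1)$.

For the other direction, let $\tilde m(t)=\int_0^1m^*(t+h)\,dh$. Then $\|\tilde m-m^*\|\le W$, and $\tilde m$ has derivative $d_1$ almost everywhere. Averaging $d_1(t)=d_h(t)+d_{1-h}(t+h)$ over $h\in[0,1]$ gives $\|d_1\|\le2W+O(1)$.

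The difference $z=m-\tilde m$ solves $\dot z=-\lambda z-\lambda(\tilde m-m^*)-d_1$. Hence

$$|z(t)|\le|z(0)|e^{-\lambda_-t}+\int_0^te^{-\lambda_-(t-r)}\big(\lambda_+|\tilde m-m^*|+|d_1|\big)(r)\,dr.$$

Young's convolution inequality gives $\|z\|\le(\lambda_++2)W/\lambda_-+O(1)$. Finally, $\|\delta\|\le\|z\|+W$. □

### C.2 Proof of Thm. 4.2

By Eqs. (3), (4), and (7), we have $mg_n(m)=\delta w_n'(m)$ and $D_n(m)=w_n(m^*)-w_n(m)+\delta w_n'(m)$. Therefore

$$\Delta w_n(m)=m\,g_n(m)-D_n(m).\tag{11}$$

The left side is bounded by Eq. (9). Integration along the solution gives the stated identity.

It remains to show $m(T)^2=o(T)$ when $n(t)$ may be unbounded. Since $-u\log u\le1-u$, we have $L(1)<\infty$. By dominated convergence, $L(m)$ decreases to $0$ as $m\to\infty$. Whenever $\dot m>0$, we have $m<m^*<n$, and so

$$m\dot m=\frac{m^*-m}{n-m}\big(L(m)-w_n(m)\big)\le L(m).$$

Thus $m(T)^2\le M^2+2L(M)T$ for every $M\ge m(0)$. Divide by $T$, let $T\to\infty$, and then let $M\to\infty$. □

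### C.3 Proof of Thm. 4.4

Use Eq. (11), $n=m+1-\delta$, and $mg_n=-\delta A_n$ to obtain

$$\Delta R_n=-m(m+1)g_n+nD_n-\delta^2A_n.$$

Write $h[z_0,\dots,z_j]$ for a divided difference, with repeated nodes allowed. For $u=F(x)$ and $h(z)=u^z$, Eq. (1) gives

$$w_n(m)=-\int_Xh[m,n]\,dx,\qquad A_n=\int_Xh[m,m,n]\,dx,\qquad D_n=-\delta^2\int_Xh[m^*,m,m,n]\,dx.$$

Let $H(z)=(z+1)h(z)$. The Leibniz rule and the Hermite–Genocchi formula [5] give, respectively,

$$H[m^*,m,m,n]=n\,h[m^*,m,m,n]+h[m,m,n],$$

$$H[m^*,m,m,n]=\tfrac16\,\mathbb E\,H'''\big(\tau_1m^*+(\tau_2+\tau_3)m+\tau_4n\big).$$

Since $H(z)=\partial_uu^{z+1}$, we have $H'''(z)=-K_z'(u)$. Fubini's theorem now yields

$$\Delta R_n(m)=-m(m+1)\,g_n(m)+\tfrac16\,\delta^2\,\bar Q_n(m).\tag{12}$$

Along the solution, the first term is the derivative of the bounded function $-m^3/3-m^2/2$. This proves the formula.

Suppose $Q>0$ on $(m_-,n_+)$. For $m\in[m_-,m_+]$ and $n\in N$, the argument of $Q$ in $\bar Q_n(m)$ lies in $(m_-,n_+)$ almost surely. Hence $\bar Q_n(m)>0$. By continuity, $\bar Q_n$ lies between positive constants on a neighborhood of $[m_-,m_+]$. The solution enters this neighborhood within a bounded time and stays there. Lemma 4.1 gives $\Delta\bar R\asymp V$. The case $Q<0$ is identical. □

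### C.4 Proof of Cor. 4.5

Let $p(u)=1/f(F^{-1}(u))$, so that $Q(z)=\int_0^1K_z'p\,du$. The function $K_z'$ has integral zero. It is positive below $u_z=e^{-3/(z+1)}$ and negative above it. Hence

$$Q(z)=\int_0^1K_z'(u)\big(p(u)-p(u_z)\big)\,du.$$

For nonconstant $p$, this is positive if $p$ is nonincreasing and negative if $p$ is nondecreasing. Thm. 4.4 gives item 1.

In item 2, there is $u_0\in(0,1)$ such that $p$ is nonincreasing on $(0,u_0]$, nondecreasing on $[u_0,1)$, and constant on neither. We integrate by parts. The boundary terms vanish, because $K_z(u)p(u)\le\int_0^uK_z'p$ near $0$ and $K_z(u)p(u)\le\int_u^1|K_z'|p$ near $1$. Thus

$$\frac{Q(z)}{u_0^{z+1}}=\int_{(0,u_0)}\Big(\frac u{u_0}\Big)^{z+1}|\log u|^3\,|dp|-\int_{(u_0,1)}\Big(\frac u{u_0}\Big)^{z+1}|\log u|^3\,|dp|.$$

The right side is strictly decreasing in $z$ and tends to $-\infty$. So for some $z^*\in[0,\infty)$, we have $Q>0$ on $(0,z^*)$ and $Q<0$ on $(z^*,\infty)$. Thm. 4.4 gives item 2.

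In item 3, $p$ is bounded, so the boundary terms vanish again. The same formula holds with opposite signs. □

### C.5 Proof of Thm. 4.6

For uniform $F$, the function $p$ above is constant. Then $Q=0$, and Thm. 4.4 gives equivalence.

Conversely, assume equivalence for every bounded time series. We use Cor. 5.2, whose proof does not depend on this theorem. Fix an integer $j\ge1$ and take $N=\{j+1,j+2\}$. Equality holds in Eq. (8) for all $m\in(j,j+1)$.

Substitute Eq. (12). The terms $\pm m(m+1)$ cancel, leaving

$$\frac{(m-j)^2\,\bar Q_{j+1}(m)}{|g_{j+1}(m)|}+\frac{(j+1-m)^2\,\bar Q_{j+2}(m)}{|g_{j+2}(m)|}=0.$$

As $m\downarrow j$, the first term is $O(m-j)$. Hence $\bar Q_{j+2}(j)=0$.

Put $\kappa(u)=\mathbb E\,K_{1+\tau_1+2\tau_4}(u)$. This function is smooth and positive on $(0,1)$, and $|\kappa|+|\kappa'|\le C(1-u)$. The linear functional

$$\Lambda(q)=\int_X(q\kappa)'(F(x))\,dx$$

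is therefore continuous on $C^1[0,1]$. Moreover, $\Lambda(u^{j-1})=\bar Q_{j+2}(j)=0$ for all $j\ge1$. Polynomials are dense in $C^1[0,1]$, so $\Lambda=0$.

Let $\mu$ be the image under $F$ of Lebesgue measure on $X$. It is locally finite on $(0,1)$. Taking $q=\chi/\kappa$ shows that $\int\chi'\,d\mu=0$ for every $\chi\in C_c^\infty(0,1)$. Thus $\mu=c\,du$ for a constant $c>0$. The set $\{x\in X:F(x)\le u\}$ then has length $cu$ for every $u\in(0,1)$, so $F$ is uniform. □

### C.6 Proof of Thm. 5.1

**Inclusion.** The balanced states form a compact set, so $\mathcal C$ is compact. Let $\nu_T$ be the law of $(m(t),n(t))$ for $t$ uniform on $[0,T]$. By compactness of $I\times N$, every limit point of the averages equals $\int\Phi_n(m)\,d\nu$ for some weak limit point $\nu$ of $\nu_T$.

For continuous $\chi$ on $I$, the integral $\int_0^T\chi(m)\dot m\,dt$ is bounded in $T$. Hence $\int\chi(m)g_n(m)\,d\nu=0$. It follows that, for $\nu$-almost every $m$, the conditional law $\pi$ of $n$ satisfies $\sum_n\pi_ng_n(m)=0$. This forces $m\in[m_-,m_+]$.

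The probability vectors satisfying this one linear equation form a polytope whose vertices have at most two nonzero entries. Thus $\sum_n\pi_n\Phi_n(m)\in\mathcal C$. Integrating over $m$ proves the inclusion.

**Attainment.** Fix a balanced state $(\hat m,\pi)$ and a small $\varepsilon>0$. We give a rule under which, from any starting point in $I$ and for any duration $\ell$,

$$\int_0^\ell\Phi_{n(t)}(m(t))\,dt=\ell\sum_n\pi_n\Phi_n(\hat m)+O(1+\varepsilon\ell).\tag{13}$$

For a one-point state, hold $n$ constant. Exponential convergence gives Eq. (13).

For a state on $n_1<n_2$, first use $n_1$ or $n_2$ to bring $m$ to $\hat m$. This takes bounded time, because $n_1-1<\hat m<n_2-1$. Then repeat the following cycle: use $n_2$ until $m=\hat m+\varepsilon$, and use $n_1$ until $m=\hat m$. The phase with $n_i$ lasts $\varepsilon/|g_{n_i}(\hat m)|+O(\varepsilon^2)$. Its share of the cycle is therefore $\pi_{n_i}+O(\varepsilon)$, which gives Eq. (13).

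Write the target point as a finite convex combination of balanced outcomes with weights $c_i$. In round $j=1,2,\dots$, run the $i$-th rule for time $c_ij$ with $\varepsilon=\varepsilon_0/j$, where $\varepsilon_0$ is small and fixed. Each complete round contributes an error $O(1)$. By time $T$ there are $O(\sqrt T)$ rounds, and the unfinished one has length $O(\sqrt T)$. Hence the averages converge to the target. □

### C.7 Proof of Thm. 5.3

The second-price payoff and revenue are bounded away from zero, and a bound on either ratio is a linear inequality in the outcome. By Thm. 5.1, it suffices here and in Appendix C.8 to consider a balanced state $(m,\pi)$.

**Lower bound.** A $k$-concave $F$ is strictly increasing on $X$. Let $x(s)=F^{-1}(e^{-s})$. If $k=0$, then $x(s)$ is convex and decreasing. If $k>0$, it is a convex increasing function of $e^{-ks}$. In both cases $x(s)$ is locally absolutely continuous, and $e^{ks}|x'(s)|$ is nonincreasing. Hence

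$$\omega_n(y):=e^{ky}\rho_n(y)=\int_0^\infty e^{-(n+k)v}\,e^{k(y+v)}|x'(y+v)|\,dv$$

is nonincreasing.

Put $M=m+k$, $M^*=m^*+k$, and $M_\pm=m_\pm+k$. Let $Y$ have density $M^2ye^{-My}$ on $(0,\infty)$, and let $\varphi(y)=(e^{\delta y}-1-\delta y)/y$. By Eqs. (4) and (7),

$$M^2A_n=\mathbb E\,\omega_n(Y),\qquad M^2w_n(m)=\mathbb E\frac{\omega_n(Y)}Y,\qquad M^2D_n=\mathbb E\,[\omega_n(Y)\varphi(Y)].$$

The function $\varphi$ is nondecreasing, since its numerator is convex and vanishes at $0$. Direct integration gives $\mathbb E[1/Y]=M$ and $\mathbb E\varphi(Y)=\delta^2/M^*$. Chebyshev's covariance inequality for monotone functions yields

$$w_n(m)\ge MA_n,\qquad D_n\le A_n\,\delta^2/M^*.\tag{14}$$

By Eq. (11) and balance, $\sum\pi_nw_n(m^*)=\sum\pi_n(w_n(m)+D_n)$. Using $\hat{\mathbb E}M^*=M$, we get

$$\frac{\sum\pi_nw_n(m^*)}{\sum\pi_nw_n(m)}\le1+\hat{\mathbb E}\frac{(M-M^*)^2}{MM^*}=M\,\hat{\mathbb E}\frac1{M^*}\le\frac{M(M_-+M_+-M)}{M_-M_+}\le\frac{(M_-+M_+)^2}{4M_-M_+}.$$

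The middle inequality bounds $1/M^*$ by its chord on $[M_-,M_+]$.

**Tightness.** The case $|N|=1$ is trivial. For $k>0$ and $F(x)=x^{1/k}$ on $[0,1]$, each $\omega_n$ is constant, so Eq. (14) holds with equality. The balanced state on $\{n_-,n_+\}$ with $m=(m_-+m_+)/2$ gives equality in the remaining steps. These distributions are also $0$-concave, so letting $k\downarrow0$ settles $k=0$.

**No shape condition.** Take the balanced state on $\{n_-,n_+\}$ with $m=m_-+1/2$, and use Eq. (10) with $s\to\infty$. Both values of $n$ exceed $m$, so

$$w_n(m)\sim\frac{e^{-ms}}{n-m},\qquad A_n(m)\sim\frac{s\,e^{-ms}}{n-m}.$$

Both weights therefore have positive limits. Since $w_{n_-}(m_-)\sim e^{-m_-s}$, the payoff ratio is $O(e^{-s/2})$. □

### C.8 Proof of Thm. 5.4

**Lower bound.** The function $R_n$ is concave with $R_n'=nA_n$. Also, $1-e^{-a}\ge ae^{-a}$ for $a\geq0$. Thus Eq. (5) gives

$$R_n(m^*)-R_n(m)\le n(m^*-m)A_n,\qquad R_n(m)\ge nmA_n.$$

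From $\hat{\mathbb E}m^*=m$ and $(m_+-m^*)(m^*-m_-)\ge0$, we obtain

$$0\le\hat{\mathbb E}[n(m^*-m)]=\hat{\mathbb E}[(m^*-m)^2]\le(m_+-m)(m-m_-).$$

Therefore

$$\frac{\sum\pi_nR_n(m^*)}{\sum\pi_nR_n(m)}\le1+\frac{(m_+-m)(m-m_-)}{m(m+1)}=\frac{n_-n_+}{m+1}-\frac{m_-m_+}m.\tag{15}$$

For $a>b>0$, the Cauchy–Schwarz inequality gives $a^2/(m+1)\le b^2/m+(a-b)^2$, with equality at $m=b/(a-b)$. Taking $a=\sqrt{n_-n_+}$ and $b=\sqrt{m_-m_+}$ proves the bound.

**Tightness of the lower bound.** Let $|N|\ge2$. The maximizer $m=b/(a-b)$ lies in $(m_-,m_+)$, because the right side of Eq. (15) exceeds $1$ exactly on that interval. Take the balanced state on $\{n_-,n_+\}$ at this $m$, and use Eq. (10) with $s\to0$. Then $A_n\sim s^2/2$ and $R_n(z)\sim nzs^2/2$ for each fixed $z>0$. Every inequality above becomes an equality in the limit.

**Upper bound.** We prove that, for all $F$, $n\ge2$, and $m>0$,

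$$\Delta R_n(m)\le\gamma R_n(m^*)+\frac{m\,\delta\,A_n(m)}\gamma.\tag{16}$$

The last term equals $-m^2g_n(m)/\gamma$. It averages to zero in a balanced state, so Eq. (16) gives the upper bound. Since $x_0\ge0$, we may drop $x_0$ from $R_n(m^*)$.

*Case $m\le m^*$.* Compare the integrands in Eqs. (4) and (5). Put $a=my$ and $d=(m^*-m)y$, so that $m(m^*-m)y/n\le ad/(a+d)$. After division by $ne^{-a}$, it suffices to prove

$$\frac1\gamma\,\frac{ad}{a+d}\le\gamma(e^a-1)+(1+\gamma)(1-e^{-d})\qquad(a>0,\ d\ge0).\tag{17}$$

This is clear for $d=0$. Let $d>0$, and note that $1-e^{-d}\ge d/(1+d)$.

By the definition of $\gamma$, we have $\gamma e^a=e^{a-1-\gamma}/\gamma\ge(a-\gamma)/\gamma$. Thus $a/\gamma\le\gamma(e^a-1)+(1+\gamma)$. If $a\ge1$, multiply this by $d/(a+d)$, which is at most $1-e^{-d}<1$. This gives Eq. (17).

If $a<1$, then $1-e^{-a}\ge(1-e^{-1})a$, and hence

$$\frac1{e^a-1}+\frac1{1-e^{-d}}\le\frac1{1-e^{-a}}+\frac1d\le\frac1{1-e^{-1}}\cdot\frac{a+d}{ad}.$$

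By the Cauchy–Schwarz inequality, the right side of Eq. (17) is at least

$$(1-e^{-1})\big(\sqrt\gamma+\sqrt{1+\gamma}\big)^2\frac{ad}{a+d}.$$

Since $\gamma>0.47$, the coefficient exceeds $2.2>1/\gamma$.

*Case $m>m^*$.* Here we compare the contributions of each $x\in X$. Put $s=s(x)$ and $S=e^s-1$, and define

$$\psi(y)=\frac{e^s-e^y}{S}\,\mathbb I[0\le y\le s],\qquad J=\int_0^se^{-\delta y}\psi(y)\,dy.$$

After the common factor $e^{-ns}$ is removed, the contributions to $\Delta R_n(m)$, $R_n(m^*)$, and $A_n(m)$ are, respectively,

$$n\int_0^se^y(1-e^{-\delta y})\,dy=nS\delta J,\qquad(1+S)^n-1-nS\ge\frac{n^2S^2}4,\qquad\int_0^sye^{(1-\delta)y}\,dy.$$

We claim that the third is at least $J^2$. Let $\chi(y)=ye^y\,\mathbb I[y\le s]-(\psi*\psi)(y)$ for $y\ge0$. Since $0\le\psi\le1$, we have $\chi\ge0$ on $[0,s]$ and $\chi\le0$ beyond $s$.

Put $B=\int_0^sye^y\,dy=se^s-S$. Then $\int\psi=B/S$. Also, $s\le S$ gives $B\le S^2$. Therefore

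$$\int_0^sye^{(1-\delta)y}\,dy-J^2=\int_0^\infty e^{-\delta y}\chi\,dy\ge e^{-\delta s}\int_0^\infty\chi\,dy=e^{-\delta s}\Big(B-\frac{B^2}{S^2}\Big)\ge0.$$

This proves the claim. Now use

$$nS\delta J\le\gamma\,\frac{n^2S^2}4+\frac{\delta^2J^2}\gamma,\qquad\delta^2\le m\delta.$$

Multiplying by $e^{-ns}$ and integrating over $x$ gives Eq. (16).

**Varying distributions.** Replace the index $n$ by the pair $(n,F)$. The proof of Thm. 5.1 still applies. Its only new case is a two-point state in which both drifts vanish, and this is a mixture of one-point states. The proofs of both revenue bounds use only inequalities for individual indices and the balance equation, so they apply as well.

For tightness, use two indices given by Eq. (10).

- In the first, $n=2$ and $u=\gamma/(1+\gamma)$. As $m\to\infty$,
 $$R_2(1)=(1-u)^2,\qquad\Delta R_2(m)\to2u(1-u),\qquad m^2g_2(m)\to-u^2.$$
- In the second, $s=(1+\gamma)/m$. For each fixed $m$, as $n\to\infty$,
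 $$R_n(m^*)\to1,\qquad\Delta R_n(m)\to-\gamma^2,\qquad m^2g_n(m)\to(1+\gamma)\gamma^2.$$

Eq. (16) becomes an equality in both limits, and the drifts have opposite signs. Hence the revenue ratio of the balanced state tends to $1+\gamma$ as first $n\to\infty$ and then $m\to\infty$. □

**A fixed distribution with ratio above 1.14.** Use Eq. (10) with $s=1$, $m=2$, and $N=\{2,n\}$, and let $n\to\infty$. The drifts tend to $-e^{-2}/4$ and $e^{-2}/2$, so the weights tend to $2/3$ and $1/3$. The revenue ratio tends to

$$\frac{2(1-3e^{-2})+(1-e^{-2})}{2(1-e^{-1})^2+1}=\frac{3e^2-7}{3e^2-4e+2}>1.14.$$

By Appendix B.2, some beta distribution and some finite $n$ attain a ratio above $1.14$.
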